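\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{Nearly Quadratic Time Lower Bound of Knapsack Problem under Adaptive BT Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BT model of Alekhnovich et al.\ describes algorithms that read items in an order of their own choice while growing a tree of partial solutions. For simple Knapsack (Subset Sum) under the adaptive BT model, Li et al.\ showed that approximation ratio $1-\epsilon$ needs time $\Omega((1/\epsilon)^{1/2.38})$, and asked how far such bounds can be raised. Measuring time by the number of tree nodes visited, we show that the best exponent of $1/\epsilon$ is $2$. Time $(1/\epsilon)^{2-o(1)}$ is needed for $\lceil1/\epsilon\rceil$ items, even with randomization, while a known scheme handles $n$ items in time $O(n+\epsilon^{-2}\log(1/\epsilon))$. Our bound comes from one for exact adaptive algorithms: for fixed $\delta>0$, large capacity $N$ and $N^\delta\le n\le N$, they need time $nN^{1-\delta}$. This exact bound does not extend to the fully adaptive model, where we give a deterministic algorithm with time $O(N^{7/4}\sqrt{\log N})$ for $n\le N$.
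\end{abstract}

\section{Introduction}

Unconditional lower bounds for NP-complete problems are within reach once the class of algorithms is restricted. The BT model of Alekhnovich et al.\ \cite{ABBIMP} is such a class, containing greedy algorithms, backtracking and simple dynamic programming. They showed that adaptive BT algorithms for simple Knapsack need time $\Omega(2^{n/2}/\sqrt n)$ to find an optimum, and $\Omega((1/\epsilon)^{1/3.17})$ to reach ratio $1-\epsilon$. Li, Liu, Peng, Sun and Zhu \cite{LLPSZ} raised the exponents to about $0.66n$ and $1/2.38$, and asked for the best achievable bounds. Li and Liu \cite{LL} later raised the first exponent to about $0.69n$.

In this note we determine the best exponents of $1/\epsilon$ and of the capacity $N$. Let the number $n$ of items be at least a fixed positive power of $1/\epsilon$, respectively of $N$. Then the optimal times of adaptive approximation and exact algorithms are
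\[
 n+\frac1\epsilon\min\Big\{n,\frac1\epsilon\Big\}
 \qquad\text{and}\qquad n+N\min\{n,N\},
\]
up to factors $(1/\epsilon)^{o(1)}$ and $N^{o(1)}$. The lower bounds are the new part. The matching algorithms are those of Kellerer, Mansini, Pferschy and Speranza \cite{KMPS} and of Bellman \cite{Bellman}. We also show that fully adaptive exact algorithms are polynomially faster: for $n=N$, the time falls from $N^{2-o(1)}$ to $O(N^{7/4}\sqrt{\log N})$.

Related results are known in other models. Jukna \cite{Jukna} proved that incremental dynamic programs for Subset Sum need about $nN$ subproblems. There a single graph serves all inputs and its whole size is counted, whereas a BT algorithm pays only for the tree of the given instance. Bringmann and Nakos \cite{BN} showed that a strongly subquadratic approximation scheme exists if and only if min-plus convolution has a strongly subquadratic algorithm. Our lower bounds use no hardness assumption. They also apply to the exact problem, which unrestricted randomized algorithms solve in time $\widetilde O(n+N)$ \cite{Bringmann}.

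\section{A Review of the BT Model}

\subsection{Algorithms and their running time}

We follow \cite{ABBIMP}. An instance is a set of $n$ data items from a domain $D$, and each item receives a choice from $H=\{\text{accept},\text{reject}\}$. A BT algorithm consists of ordering functions and choice functions
\[
 r^t:D^t\times H^t\to O(D),\qquad
 c^t:D^{t+1}\times H^t\to O(H\cup\{\perp\}),\qquad 0\le t<n,
\]
where $O(\cdot)$ denotes the set of orderings. These functions are arbitrary, and may depend on $n$, $N$ and $\epsilon$.

A node at depth $t$ of the computation tree records $t$ items and the choices made for them. It reads the unread item of the instance that comes first under $r^t$. Its children, from left to right, correspond to the choices that $c^t$ lists before $\perp$. This general form is called \emph{fully adaptive}. The algorithm is \emph{adaptive} if $r^t$ depends on the items read but not on the choices. In that case all branches share one \emph{reading order}.

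A \emph{solution leaf} is a node at depth $n$ whose choices form a feasible solution of the required quality. The \emph{time} on an instance is the number of nodes visited by a left-to-right depth-first search up to the first solution leaf, and is infinite if there is none. This is essentially the depth-first size of \cite{ABBIMP}. The \emph{size} is the number of nodes in the whole tree, and the \emph{width} is the largest number at one depth. We prove lower bounds on time and upper bounds on size, so our results hold for both measures.

A randomized algorithm is a distribution on deterministic ones. It runs in time $T$ if, on every instance, its time is at most $T$ with probability at least $1/2$.

\subsection{Lower bound strategies for width and for time}

The proofs in \cite{ABBIMP,LLPSZ,LL} find one depth at which many partial solutions are indispensable. They therefore bound the width. No such argument can go beyond $1/\epsilon$ for simple Knapsack, because width $O(1/\epsilon)$ suffices (Theorem \ref{thm:upper}). Nor can a wide level simply be prolonged by useless items, since an adaptive algorithm can postpone them until a single branch is left.

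We need many partial solutions that stay necessary over many levels. To obtain them we plant a solution in a random subset of a structured set of weights. An expansion property of this set shows that the items of the planted solution are read far apart, whatever the adaptive order. A counting argument shows that, while waiting for these items, the algorithm cannot tell which partial solution will be completed.

\section{Nearly Quadratic Lower Bound of Knapsack}

Write $[k]=\{1,\dots,k\}$.

\medskip
\noindent\textbf{Simple Knapsack Problem $(n,N)$}

\noindent Input: weights $x_1,\dots,x_n\in\{0,\dots,N\}$, presented as data items $(i,x_i)$. We call $i$ the label of the item.

\noindent Output: a set $S\subseteq[n]$ maximizing $\sum_{i\in S}x_i$ subject to $\sum_{i\in S}x_i\le N$.

\medskip
This is the case of Knapsack in which values equal weights, so our lower bounds hold for general Knapsack too.

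\subsection{Lower bound for exact algorithms}

For capacities exponential in $n$, Li and Liu sharpened the results of \cite{ABBIMP,LLPSZ} as follows.

\begin{theorem}[\cite{LL}]
For every $\delta>0$, and $N$ sufficiently large in terms of $n$, an exact deterministic adaptive BT algorithm for $(n,N)$ has width $\Omega(2^{(0.694-\delta)n}/\sqrt n)$.
\end{theorem}

Our theorem concerns capacities polynomial in $n$, where dynamic programming is efficient.

\begin{theorem}\label{thm:exact}
For every $0<\delta<1$ there is $N_0$ such that, for $N\ge N_0$ and $n\ge N^\delta$, every exact adaptive BT algorithm for $(n,N)$ needs time at least
\[
 N^{1-\delta}\min\{n,N\}.
\]
This holds also for randomized algorithms, and even if the optimum is promised to be $N$.
\end{theorem}

\noindent\textbf{Proof.} We build a set of weights, analyze a random instance drawn from it, and then choose the parameters. A \emph{packing} of a set $U\subseteq[N]$ is a subset of $U$ with sum exactly $N$.

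\medskip
\noindent\textbf{Step 1. The weights.}

The construction rests on Behrend's convexity argument \cite{Behrend}, which was used in \cite{ALW,ABHS} to express consistency conditions by subset sums. We also use the following case of Finner's inequality \cite{Finner}. If events $A_1,\dots,A_j$ are determined by independent random variables, and each variable affects at most $h\ge1$ of the events, then
\begin{equation}\label{eq:finner}
 \Pr[A_1\cap\dots\cap A_j]\le\prod_{t=1}^j\Pr[A_t]^{1/h}.
\end{equation}

\begin{lemma}\label{lem:weights}
Fix integers $2\le j\le a\le k-2$, and put
\[
 \alpha=a/k,\qquad d=\binom ka,\qquad L=\lfloor N^{1/(d+k+3)}\rfloor,\qquad m=L^d.
\]
For all sufficiently large $N$ there is a set $U\subseteq[N]$ of size $km^\alpha$ with exactly $m$ packings. Each packing has $k$ elements, and the following hold.
\begin{enumerate}
\item[(i)] Distinct packings $E,E'$ satisfy $|E'\setminus E|\ge a$.
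\item[(ii)] Any $j$ elements of $U$ lie together in at most $m^{(1-\alpha)^j}$ packings.
\item[(iii)] For every $Y\subseteq U$, the number of packings with at least $j$ elements in $Y$ is at most
\[
 \binom kj\, m\left(\frac{|Y|}{m^{\alpha-\alpha^j}}\right)^{j/(j-1)}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:weights}.}
Call the $d$ subsets $\sigma\subseteq[k]$ of size $a$ \emph{coordinates}. Each $t\in[k]$ lies in $\alpha d$ of them. A \emph{record} of \emph{type} $t$ is a pair $(t,w)$, where $w$ assigns a value $w_\sigma\in[L]$ to every coordinate containing $t$. There are $km^\alpha$ records. An assignment $v\in[L]^d$ to all coordinates restricts to one record of each type. Let $E_v$ be this set of $k$ records. We give the records distinct weights so that the packings are exactly the sets $E_v$.

For $t\in\sigma$, put $\lambda_{\sigma,t}=-(a-1)$ if $t=\min\sigma$, and $\lambda_{\sigma,t}=1$ otherwise. Give the record $(t,w)$ the following $k+d+1$ signed digits, listed from lowest to highest:
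\begin{itemize}
\item for each $i\in[k]$, the digit $k-1$ if $i=t$, and $-1$ otherwise;
\item for each coordinate $\sigma$, the digit $\lambda_{\sigma,t}w_\sigma$ if $t\in\sigma$, and $0$ otherwise;
\item the single digit $\sum_{\sigma\ni t}\lambda_{\sigma,t}w_\sigma^2$.
\end{itemize}
Let $y(t,w)$ be the integer with these digits in base $Q=k^2L+1$. Every digit but the highest has absolute value at most $kL$. In a sum of $k$ digit vectors, or a difference of two, these entries are therefore smaller than $Q$ in absolute value. Reducing modulo $Q$ from the lowest digit upwards shows that such a sum or difference represents $0$ only if all its entries vanish. The digits determine the record, so $y$ is injective. Also $|y(t,w)|=O(L^{d+k+2})=o(N)$.

Let $\rho=N-k\lfloor N/k\rfloor$. Give $(t,w)$ the weight $\lfloor N/k\rfloor+k^2y(t,w)$, increased by $\rho$ if $t=1$. These weights are distinct, because $0\le\rho<k$. They form the set $U$, and we identify records with their weights. For large $N$ they lie strictly between $N/(k+1)$ and $N/(k-1)$, so every packing has $k$ elements.

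A set of $k$ records, $c$ of which have type $1$, is a packing exactly when
\[
 k^2\sum y+\rho(c-1)=0.
\]
Every $E_v$ satisfies this equation. Conversely, since $|\rho(c-1)|<k^2$, the equation forces $\sum y=0$, so all digit sums vanish. The first $k$ digits then show that there is one record $(t,w^t)$ of each type. Put $v_\sigma=w_\sigma^{\min\sigma}$. The next $d$ digits give $\sum_{t\in\sigma}(w^t_\sigma-v_\sigma)=0$ for each $\sigma$. Using this, the highest digit gives
\[
 0=\sum_\sigma\sum_{t\in\sigma}\big((w^t_\sigma)^2-v_\sigma^2\big)
  =\sum_\sigma\sum_{t\in\sigma}(w^t_\sigma-v_\sigma)^2.
\]
Hence the packing is $E_v$.

(i) If $v_\sigma\ne v'_\sigma$, then $E_v$ and $E_{v'}$ differ in all $a$ types $t\in\sigma$.

(ii) Any $j$ records of $E_v$ have $j$ distinct types. They determine $v$ on every coordinate containing one of these types. This leaves $\binom{k-j}{a}\le(1-\alpha)^jd$ coordinates.

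(iii) Fix a set $J$ of $j$ types and choose $v$ uniformly. For $t\in J$, let $A_t$ be the event that the record of type $t$ in $E_v$ lies in $Y$. Condition on the values of the coordinates $\sigma\supseteq J$, of which there are $\binom{k-j}{a-j}\le\alpha^jd$. Each $A_t$ now has probability at most $|Y|/m^{\alpha-\alpha^j}$. Every remaining coordinate affects at most $j-1$ of these events. Apply (\ref{eq:finner}) with $h=j-1$, remove the conditioning, and sum over $J$. \qed

\noindent\textbf{Step 2. A planted instance.}

Given $U$ and an integer $\ell$, draw an instance $I$ as follows. Choose a packing $E$ uniformly, and extend it uniformly to a subset of $U$ of size $\ell$. Label these weights by $1,\dots,\ell$ in a uniformly random way. Give the other $n-\ell$ items weight $0$. The optimum of $I$ is $N$.

\begin{lemma}\label{lem:plant}
Let $U\subseteq[N]$ have $u$ elements and $m\ge1$ packings, all of size $k$. Let $j,a,\Delta,\ell$ be positive integers with $2j\le k$ and $2k\le\ell\le\min\{n,u/2\}$. Suppose that
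\begin{enumerate}
\item[(i)] distinct packings $E,E'$ satisfy $|E'\setminus E|\ge a$;
\item[(ii)] any $j$ elements lie together in at most $B$ packings;
\item[(iii)] for every $Y\subseteq U$ with $|Y|\le2\Delta$, at most $\Gamma$ packings have $j$ or more elements in $Y$.
\end{enumerate}
Then a deterministic adaptive BT algorithm finds an optimum of $I$ within time $T$ with probability at most
\begin{equation}\label{eq:main}
 m\Big(\frac\ell u\Big)^{a}
 +2^k\Big(\frac u\ell\Big)^{2j}\Big\lceil\frac\ell\Delta\Big\rceil\,
 \frac{\Gamma+BT/\Delta}{m}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:plant}.}
By (i), a given packing other than $E$ occurs in $I$ with probability at most $((\ell-k)/(u-k))^a\le(\ell/u)^a$. The first term of (\ref{eq:main}) thus bounds the probability that $I$ contains a second packing. Call the pair $(E,I)$ \emph{good} if $E$ is the only packing in $I$ and the algorithm finds an optimum within time $T$. We count the good pairs.

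Put $q=k-2j$. For a good pair, let $e_1,\dots,e_k$ be the items of $E$ in the reading order of $I$. Its \emph{truncation} is
\[
 X=I\setminus\{e_{2j+1},\dots,e_k\}.
\]
Applying the same ordering and choice functions to the smaller set $X$ defines a reading order of $X$ and a tree down to depth $n-q$. Whenever the first unread item of $I$ belongs to $X$, it is also the first unread item of $X$. By induction, the two reading orders and the two ordered trees agree up to and including the reading of $e_{2j}$.

Fix $X$. We bound the number of packings $E$ that occur in good pairs with truncation $X$. Cut the items of positive weight in $X$, in reading order, into consecutive blocks $Y_1,Y_2,\dots$ of $\Delta$ items. The last block may be shorter, and blocks after it are taken to be empty. There are at most $\lceil\ell/\Delta\rceil$ choices for the index $i$ with $e_j\in Y_i$. Fix $i$ as well. There are two cases.

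\smallskip
\noindent 1) \emph{$e_{2j}$ lies in $Y_i\cup Y_{i+1}$.}

Then $e_j,\dots,e_{2j}$ all lie in these two blocks. By (iii) there are at most $\Gamma$ possibilities for $E$.

\smallskip
\noindent 2) \emph{$e_{2j}$ lies in a later block.}

Let $t$ and $t'$ be the depths at which $Y_i$ and $Y_{i+1}$ end, so that $t'-t\ge\Delta$. Call a node at depth $t$ \emph{persistent} if it has a descendant at depth $t'$. The trees of $I$ and $X$ agree down to depth $t'$. Hence $X$ and $i$ determine the persistent nodes and their left-to-right order.

The first solution leaf of $I$ descends from a persistent node, say the $h$th. The search visits at least $\Delta$ nodes below each of the first $h$ persistent nodes, so $h\le T/\Delta$. Since $E$ is the only packing in $I$, the items of positive weight accepted at this node all belong to $E$ and include $e_1,\dots,e_j$. By (ii), each value of $h$ leaves at most $B$ possibilities for $E$. This gives at most $BT/\Delta$ possibilities in all.

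\smallskip
A truncation is specified by $q$ missing labels from $[\ell]$ and distinct weights for the other $\ell-q$ labels. There are thus at most $\frac{\ell!}{q!}\binom{u}{\ell-q}$ truncations. Given $X$ and $E$, there are at most $q!$ ways to recover $I$. So the number of good pairs is at most
\[
 \ell!\binom u{\ell-q}\Big\lceil\frac\ell\Delta\Big\rceil(\Gamma+BT/\Delta).
\]
All $m\,\ell!\binom{u-k}{\ell-k}$ pairs $(E,I)$ are equally likely. Since $2k\le\ell\le u/2$,
\[
 \frac{\binom u{\ell-q}}{\binom{u-k}{\ell-k}}
 =\frac{u!}{(u-k)!}\,\frac{(\ell-k)!}{(\ell-k+2j)!}\,\frac{(u-\ell)!}{(u-\ell+q)!}
 \le\frac{u^k}{(\ell/2)^{2j}(u/2)^q}.
\]
The right side equals $2^k(u/\ell)^{2j}$, which gives the second term of (\ref{eq:main}). \qed

\noindent\textbf{Step 3. The parameters.}

Put $\eta=\delta/8$. Choose $j\ge2$ with $j(1-\eta)^j\le\eta/2$, and let $k=\lceil16j^2/\eta^2\rceil$. Write $\min\{n,N\}=N^\nu$, so that $\delta\le\nu\le1$, and put $a=\lfloor(\nu-\eta)k\rfloor$. Then $\alpha=a/k$ satisfies
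\[
 6\eta\le\nu-2\eta\le\alpha\le\nu-\eta\le1-\eta.
\]
It follows that
\[
 16j^2/\eta\le a\le k-2,\qquad
 \max\{\alpha^j,(1-\alpha)^j\}\le\eta/(2j).
\]
The numbers $j$ and $k$ depend only on $\delta$, and $a<k$. Hence all constants and thresholds on $N$ below depend only on $\delta$.

Take $U$, $d$ and $m$ from Lemma \ref{lem:weights}. As $d\ge\binom k2$, we have $(k+3)/d\le4/k<\eta$. Therefore $N^{1-\eta}\le m\le N$ for large $N$. Set
\[
 \ell=\lfloor m^{\alpha-2/a}\rfloor,\qquad
 \Delta=\lceil m^{\alpha-\eta}\rceil,\qquad
 T=m^{1+\alpha-3\eta}.
\]
For large $N$ we have $2k\le\ell\le\min\{n,u/2\}$, where $u=km^\alpha$. By Lemma \ref{lem:weights}, the hypotheses of Lemma \ref{lem:plant} hold with $B=m^{\eta/(2j)}$ and
\[
 \Gamma/m=O\big(m^{-(\eta-\eta/(2j))j/(j-1)}\big)=O\big(m^{-\eta-\eta/(2j)}\big).
\]
Moreover,
\[
 m(\ell/u)^a\le1/m,\qquad
 (u/\ell)^{2j}=O(m^{\eta/(4j)}),\qquad
 \lceil\ell/\Delta\rceil=O(m^\eta).
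\]
So (\ref{eq:main}) is at most
\[
 1/m+O(m^{-\eta/(4j)})+O(m^{-\eta+3\eta/(4j)}),
\]
which is less than $1/2$ for large $N$. This holds for every deterministic adaptive algorithm. By averaging, every randomized one has an instance on which it succeeds within time $T$ with probability less than $1/2$. Finally,
\[
 T\ge N^{(1-\eta)(1+\alpha-3\eta)}\ge N^{1+\alpha-5\eta}\ge N^{1+\nu-7\eta}\ge N^{1-\delta}\min\{n,N\}.
\]
This proves Theorem \ref{thm:exact}. \qed

\subsection{Lower bound for approximation algorithms}

Improving the exponent $1/3.17$ of \cite{ABBIMP}, Li et al.\ obtained the following bound.

\begin{theorem}[\cite{LLPSZ}]
A deterministic adaptive BT algorithm with ratio $1-\epsilon$ for simple Knapsack has worst-case width $\Omega((1/\epsilon)^{1/2.38})$.
\end{theorem}

For time, the exponent can be raised to any constant below $2$.

\begin{theorem}\label{thm:approx}
Fix $0<\delta<1$. For all sufficiently small $\epsilon$ and all $n\ge(1/\epsilon)^\delta$, every adaptive BT algorithm with ratio $1-\epsilon$ for simple Knapsack on $n$ items, deterministic or randomized, needs time
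\[
 \Omega\big((1/\epsilon)^{1-\delta}\min\{n,1/\epsilon\}\big).
\]
In particular, it needs time $\Omega((1/\epsilon)^{2-\delta})$ for $n=\lceil1/\epsilon\rceil$.
\end{theorem}

\noindent\textbf{Proof.} Take $N=\lceil1/\epsilon\rceil-1$, so that $\epsilon N<1$. If the optimum is $N$, every feasible solution of weight at least $(1-\epsilon)N$ is optimal. Apply Theorem \ref{thm:exact}. \qed

\section{Limits of the Lower Bound}

We describe algorithms in terms of \emph{probes}. A branch probes a weight $x$. If an unread item of weight $x$ exists, the branch reads the one with the least label and makes its choices. Otherwise the probe \emph{fails}, and the branch may probe another weight or stop.

Such a procedure is a BT algorithm, and failed probes create no nodes. Indeed, at a node, list the weights that would be probed if every probe failed. Order the data items by this list and then by label, with unlisted weights last. The first unread item reveals which probes failed. If its weight is unlisted, the node gets no children. If all branches follow one common sequence of probes until they stop, the algorithm is adaptive.

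\subsection{Upper bound for adaptive algorithms}

The next algorithm is the scheme of \cite{KMPS}; see also \cite{BN} for its invariant. We include a short proof to check that it fits the model.

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le1/2$, simple Knapsack has a deterministic adaptive BT algorithm with ratio $1-\epsilon$, width $O(1/\epsilon)$ and size
\[
 O\big(n+\epsilon^{-1}\min\{n,\epsilon^{-1}\log(1/\epsilon)\}\big).
\]
\end{theorem}

\noindent\textbf{Proof.} Put $\tau=\epsilon N$. An item is \emph{small} if its weight is at most $\tau$, and \emph{large} otherwise. Class $i\ge1$ consists of the items with weights in $(i\tau,(i+1)\tau]$. A feasible set contains at most $q_i=\lfloor1/(i\epsilon)\rfloor$ of them. By probing from both ends of each class, read its $q_i$ lightest and $q_i$ heaviest items, or the whole class if it has at most $2q_i$ items. There are $O(\epsilon^{-1}\log(1/\epsilon))$ such \emph{selected} items.

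While reading them, keep one branch for each sum in a table $R$, initially $\{0\}$. On reading weight $x$, replace $R$ by $(R\cup(R+x))\cap[0,N]$. Then, as long as three entries lie in an interval of length $\tau$, discard the middle one. This keeps $|R|\le2\lceil1/\epsilon\rceil$. After the selected items, only the branch of $\max R$ continues. It reads the remaining items and accepts each small one that fits. The width and size are as claimed.

For a set $Z$ of nonnegative numbers write $\widehat Z=(Z+[0,\tau])\cap[0,N]$. Discarding a middle entry preserves $\widehat R$, and reading $x$ changes $\widehat R$ to $(\widehat R\cup(\widehat R+x))\cap[0,N]$. At the end, therefore, $\widehat R=\widehat S$, where $S$ is the set of subset sums of selected items.

Let $S'$ be the set of subset sums of all large items. We claim that $\widehat S=\widehat{S'}$. Suppose that $y\le N$ lies in $[s,s+\tau]$, where $s$ is the weight of a set of large items. Consider a class that is not wholly selected, and let the set use $q$ of its items, of total weight $z$. Exchange the $q$ lightest items of this class, one at a time, for the $q$ heaviest. The resulting sums of selected items go from at most $z$ to at least $z$ in steps of at most $\tau$. So one of them can replace $z$ while keeping $y\in[s,s+\tau]$. Doing this in each class proves the claim.

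If $N\in\widehat R$, then $\max R\ge N-\tau$. Otherwise $\widehat R=\widehat{S'}$ shows that $\max R$ is the largest feasible sum of large items. In that case either every small item is accepted and the solution is optimal, or some small item does not fit and the final weight exceeds $N-\tau$. \qed

With $\epsilon=1/(2N)$ the algorithm is exact, and for $N\ge2$ its size is $O(n+N\min\{n,N\log N\})$. Every algorithm needs time at least $n$. Together with this trivial bound, Theorems \ref{thm:exact} and \ref{thm:approx} are thus tight up to factors $N^{o(1)}$ and $(1/\epsilon)^{o(1)}$.

\subsection{Upper bound for fully adaptive algorithms}

The proof of Lemma \ref{lem:plant} uses the common reading order. We now show that Theorem \ref{thm:exact} is false without it.

\begin{theorem}\label{thm:full}
For $N\ge2$, the problem $(n,N)$ has an exact deterministic fully adaptive BT algorithm of size
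\[
 O\big(N^{7/4}\sqrt{\log N}+n\sqrt N\big).
\]
\end{theorem}

\noindent\textbf{Proof.} The branches first read in a common order. Those that have few useful extensions then leave in batches and continue in orders of their own. The greedy rule in Step 1 resembles that of Kleitman and Winston \cite{KW}. Lexicographically minimal solutions, which appear in Steps 2 and 3, are a familiar tool for Subset Sum; see for example \cite{Klein}.

Put $b=\lceil\sqrt N\rceil$ and $\theta=N^{1/4}\sqrt{\log N}$. A feasible set has at most $\mu(x)=\lfloor N/x\rfloor$ items of weight $x\ge1$. For $C\subseteq[N]$ write $\mu(C)=\sum_{x\in C}\mu(x)$, and put $M=\mu([N])=O(N\log N)$.

\medskip
\noindent\textbf{Step 1. The common stage.}

All branches in this stage make the same probes, so each can maintain the following three sets:
\begin{itemize}
\item the set $W\subseteq[N]$ of weights for which no probe has failed, initially $[N]$;
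\item the set $\Sigma\subseteq\{0,\dots,N\}$ of sums generated so far, initially $\{0\}$;
\item the set $A\subseteq\Sigma$ of \emph{active} sums, initially $\{0\}$.
\end{itemize}
The stage has one branch for each $s\in A$, and this branch has accepted total weight $s$. Its \emph{candidates} are the weights in
\[
 C(s)=\{x\in W:\ s+x\le N,\ s+x\notin\Sigma\}.
\]
Call $s$ \emph{ready} if $\mu(C(s))\le\theta$. The \emph{gain} $g(x)$ is the number of $s\in A$ with $x\in C(s)$. Repeat the following.
\begin{enumerate}
\item While at least $b$ active sums are ready, remove the $b$ smallest ready sums from $A$. They form a \emph{batch}, whose branches go to Step 2.
\item If all active sums are ready, send them, if there are any, to Step 2 as the last batch, and end the stage.
\item Otherwise probe the least weight $x\in W$ of maximum gain. If the probe fails, delete $x$ from $W$. If it succeeds, every active branch gets a rejecting child. Each branch $s$ with $x\in C(s)$ also gets an accepting child, and $s+x$ is added to $\Sigma$ and to $A$.
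\end{enumerate}
The maximum gain in rule 3 is positive. Each probe thus shrinks $W$ or enlarges $\Sigma$, so the stage ends.

Consider a successful probe of gain $g$, made when $h$ active sums are not ready. Then
\[
 h\theta\le\sum_{s\in A}\mu(C(s))=\sum_{x\in W}\mu(x)g(x)\le Mg.
\]
Fewer than $b$ active sums are ready, so the probe creates at most $Mg/\theta+b+g$ nodes. It adds $g\ge1$ new sums to $\Sigma$, so the gains of all successful probes total at most $N$. Hence the stage creates at most
\begin{equation}\label{eq:common}
 N(M/\theta+b+1)
\end{equation}
nodes. Each sum joins only one batch, so there are $O(N/b)$ batches.

\medskip
\noindent\textbf{Step 2. One batch.}

Let $P$ be a batch. Freeze the sets $C(s)$, $s\in P$, at the moment when $P$ leaves. For each weight $x\in\bigcup_{s\in P}C(s)$, take the $\mu(x)$ items of weight $x$ with least labels among those unread at that moment, or all of them if there are fewer. These items form the \emph{pool} of $P$. The pool of $s$ consists of those with weights in $C(s)$. The two pools have at most $b\theta$ and $\theta$ items, respectively.

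Order all items by weight and then by label. For distinct sets of items, write $F\prec F'$ if the last item of their symmetric difference belongs to $F'$. This is a total order in which proper subsets come earlier. Let $w(F)$ be the weight of $F$.

An \emph{extension} is a pair $(s,F)$ such that $s\in P$, the set $F$ lies in the pool of $s$, and the \emph{total} $s+w(F)$ is at most $N$. It is \emph{canonical} if no extension $(s',F')$ with the same total has $F'\prec F$. Distinct canonical extensions have distinct totals, so there are at most $N+1$ of them. Each $(s,\emptyset)$ is canonical. The branch of $s$ proceeds as follows.
\begin{enumerate}
\item It reads and rejects the items in the pool of $P$ that are outside its own pool.
\item It reads its own pool in increasing order. On reading $f$, a branch holding $(s,F)$ gets a rejecting child. It also gets an accepting child if $(s,F\cup\{f\})$ is a canonical extension.
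\item Every resulting branch now knows the whole pool of $P$, and can compute the totals of all branches of the batch. The one with the largest total rejects the remaining items and reaches depth $n$. The others stop.
\end{enumerate}
The test in rule 2 uses only information available to the branch. Any $F'\prec F\cup\{f\}$ consists of items no later than $f$, and the branch has read all such items in the pool of $P$.

Rule 1 creates at most $b^2\theta$ nodes for the batch. A node created by rule 2 is determined by its canonical extension and the last item read, so there are at most $(N+1)\theta$ of these. Rule 3 creates at most $n$ nodes. With (\ref{eq:common}), the size of the tree is
\[
 O\Big(\frac{NM}\theta+Nb+\frac Nb\,(b^2\theta+N\theta+n)\Big)
 =O\big(N^{7/4}\sqrt{\log N}+n\sqrt N\big).
\]

\noindent\textbf{Step 3. Correctness.}

Let $f_1,f_2,\dots$ be the items read in the common stage. For each sum $s$ generated there, let $\beta(s)$ be the number of items read when it was generated, with $\beta(0)=0$. Let $z$ be the optimum. A \emph{representation} is a pair $(s,F)$ such that $s$ is a generated sum, $F$ is a set of items of positive weight avoiding $f_1,\dots,f_{\beta(s)}$, and $s+w(F)=z$. One exists with $s=0$.

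Choose a representation $(s,F)$ with $F$ least under $\prec$. Suppose that $s$ leaves in the batch $P$ after $e$ items have been read. We establish three facts.

\smallskip
\noindent 1) \emph{$F$ avoids $f_1,\dots,f_e$.}

Otherwise let $f_t$ be the first of these items in $F$, and let $x$ be its weight. Since $\beta(s)<t\le e$, the sum $s$ was active when $f_t$ was read. So $s+x$ was generated then or earlier. This makes $(s+x,F\setminus\{f_t\})$ a smaller representation.

\smallskip
\noindent 2) \emph{$F$ lies in the pool of $s$.}

Let $f\in F$ have weight $x$. When $P$ leaves, $f$ is unread, so $x\in W$. If $s+x$ belonged to $\Sigma$ at that moment, $(s+x,F\setminus\{f\})$ would be a smaller representation. Hence $x\in C(s)$. Now $F$ has at most $\mu(x)$ items of weight $x$. If $f$ were outside the pool, some pool item of weight $x$ with a smaller label would be outside $F$. Exchanging the two would again give a smaller representation.

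\smallskip
\noindent 3) \emph{For every initial segment $G$ of $F$, the extension $(s,G)$ is canonical.}

Otherwise some extension $(s',G')$ has the same total and $G'\prec G$. No item of $G'$ is later than the last item of $G$, so $G'$ is disjoint from $F\setminus G$. All these items avoid $f_1,\dots,f_e$, and $\beta(s')\le e$. Thus $(s',G'\cup(F\setminus G))$ is a smaller representation.

\smallskip
By 2) and 3), some branch of $P$ reaches the total $z$. All totals are feasible, so the branch of $P$ that continues to depth $n$ is optimal. \qed

\section{Discussion}

For simple Knapsack under the adaptive BT model, apart from the time $n$ needed to read the input, the best exponent in a time lower bound is $2$, both in $1/\epsilon$ and in $N$. Reaching it takes almost $1/\epsilon$, respectively $N$, items, and Theorem \ref{thm:upper} shows that this is unavoidable. Our results do not address the best bound as a function of $n$ alone.

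We do not know whether the loss of a factor $N^{o(1)}$ in Theorem \ref{thm:exact} is necessary. For fully adaptive exact algorithms with $n=N$, the optimal exponent lies between $1$ and $7/4$, and we leave its value open. The proof of Theorem \ref{thm:full} relies on there being at most $N+1$ feasible sums, so it gives no approximation scheme for arbitrary capacities. Can a fully adaptive BT algorithm reach ratio $1-\epsilon$ on $\lceil1/\epsilon\rceil$ items in time $O((1/\epsilon)^{2-c})$ for some $c>0$?

\end{document}
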